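# Convergence and Accuracy of Noisy Best Response in Potential Games

Claude

*Autonomous unpublished manuscript*

## 1 INTRODUCTION

In a potential game [3], no best response lowers the potential $V$, but play can stop at a Nash equilibrium (N.E.) that is not even a local maximum of $V$. Small mistakes can dislodge it. Building on Anigstein and Anantharam [2], Hicks and MacKenzie [1] proved that if noise of sufficiently small size $\delta$ is added after each round of best responses, then almost surely $\liminf V\ge \max V-\varepsilon$. They assume that $V$ is *Nash separable*, and they give no rate relating $\varepsilon$ to $\delta$. They leave open whether the class of games can be enlarged, and whether the noise can be added after each player's move.

This paper answers both questions and determines the optimal exponent of the rate for a class of smooth games. Throughout, the noise has full support in a locally uniform sense, made precise in Section 2.

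1. With noise after each round, for every continuous potential on compact action spaces, $\limsup V$ is almost surely the value of a local maximum. Under a gap condition strictly weaker than Nash separability, and for small $\delta$, the potential eventually stays within $\varepsilon$ of that value (Theorem 1).
2. With noise after each move, the same holds if multiple best responses are confined to two consecutive players. For every other placement of the players allowed multiple best responses, it fails in some Nash separable polynomial game (Theorem 2).
3. Suppose that the action spaces are cubes and that $V$ is $C^k$, $k\ge2$, and strongly concave in each player's own action. Let $m$ be the total dimension minus the dimension of the largest player. The eventual loss is $O(\delta^{(k-m)/(k-1)})$ if $k>m$, and tends to zero with $\delta$ if $k=m$ (Theorem 3). The exponent cannot be improved, and for $k<m$ the loss need not tend to zero, even when $V$ has only one local maximum (Theorem 4).

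The closest quantitative result we know is due to Tadić and Doucet [4], for a different algorithm. For gradient search in $\mathbb R^n$ with bias $\delta$ and smoothness $k>n$, they bound the oscillation of the objective by $O(\delta^{(k-n)/(k-1)})$. We borrow their idea of using Yomdin's quantitative Sard theory [5]. Bolte et al. [6] bound the distance to the critical set for inexact subgradient methods on semialgebraic functions. These bounds do not distinguish maxima from other critical points. The saddle-avoidance results [7, 8] do, but require second-order nondegeneracy, which we do not assume at saddles.

The qualitative arguments also have precedents. The study of bounded noise through sets that absorb it goes back to Ruelle [9], and the use of gaps in the values of a Lyapunov function follows [10]. Our condition on multiple best responses is Tseng's condition for noiseless block coordinate descent [11]. The lower bounds adapt Whitney's function that is nonconstant on a critical arc [12], whose relevance to perturbed gradient flows is known [13]. Our version is strictly increasing in every coordinate, so it creates no spurious local maxima.

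## 2 PRELIMINARIES

There are $N\ge2$ players, indexed modulo $N$. Player $i$ has a compact metric action space $A_i$, and $A=\prod_iA_i$ carries the maximum metric $d$. Open balls are written $B_\delta(\cdot)$. A continuous function $V:A\to\mathbb R$ is a *potential* if the best responses of each player $i$ to $x_{-i}$ are the maximizers of $V(\cdot,x_{-i})$. This includes exact and ordinal potentials. Put $V_{\max}=\max V$ and

$$\Phi_i(x)=\Big\{(b,x_{-i}):b\in\arg\max V(\cdot,x_{-i})\Big\},\qquad \Phi=\Phi_N\circ\cdots\circ\Phi_1. \tag{1}$$

These correspondences have nonempty values and closed graphs. Local maximizers are taken relative to $A$ and need not be strict.

The *noisy best response iteration* (NBRI) with noise bound $\delta>0$ starts from any $x[0]\in A$. It has two versions.

**Round version** (that of [1]). Choose $\chi[t]\in\Phi(x[t])$. Then draw $x[t+1]$ within distance $\delta$ of $\chi[t]$.

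**Move version.** Let $i\equiv t+1 \pmod N$, and choose $\chi[t]\in\Phi_i(x[t])$. Then draw $x_i[t+1]$ within distance $\delta$ of $\chi_i[t]$. The other actions do not change.

The choices and the noise may depend on the past. Let $(\mathcal F_t)$ be a filtration to which $(x[t],\chi[t])$ is adapted. In the round version we make the following *noise assumption*. For every $\chi\in A$ and every open $U$ meeting $B_\delta(\chi)$, there are $p>0$ and a neighborhood $O$ of $\chi$ such that, for all $t$,

$$\Pr(x[t+1]\in U\mid\mathcal F_t)\ge p\quad\text{on }\{\chi[t]\in O\}. \tag{2}$$

In the move version we assume the same at player $i$'s turns, for $x_i[t+1]$ and open sets $U\subseteq A_i$ meeting $B_\delta(\chi_i)$.

The assumption holds if the law of the perturbed action has full support on the ball and is weakly continuous in $\chi$. Uniform noise on the part of the ball inside a cube is an example. The paper [1] states only a positivity requirement, but uses continuity in $\chi$ at its equation (14). We read that continuity as one of its hypotheses.

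In [1], $V$ is called *Nash separable* if

1. every local maximizer is global;
2. the values of suboptimal N.E. do not accumulate at $V_{\max}$;
3. for all suboptimal $x$ in some neighborhood of $\arg\max V$, every $x'\in\Phi(x)$ has $V(x')>V(x)$.

We replace these requirements by one. Call $c$ a *stall value* if there are arbitrarily long finite sequences $x^0,x^1,\dots$ with $V(x^l)=c$ and $x^{l+1}\in\Phi_{i+l}(x^l)$, for some starting player $i$. Let $S$ be the set of stall values. Let $M$ be the closure of the set of values of $V$ at local maximizers.

**Gap condition.** $S$ contains no interval $(v-\eta,v)$ with $v\in M$ and $\eta>0$.

Call player $i$ *tie-free* if she has a unique best response $b_i(x_{-i})$ to every $x_{-i}$. In that case $b_i$ is continuous, since its graph is closed and $A_i$ is compact.

**Tie condition.** For some $j$, all players other than $j$ and $j+1$ are tie-free.

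Every two-player game satisfies the tie condition.

**Proposition 1:** The gap condition holds in each of the following cases.

(i) $V$ is Nash separable.

(ii) The tie condition holds, and the set of values of $V$ at N.E. has empty interior.

(iii) The tie condition holds, the $A_i$ are cubes of total dimension $n$, and $V$ is $C^n$ near $A$.

*Proof:* (i) Here $M=\{V_{\max}\}$. By compactness, for $c<V_{\max}$ close to $V_{\max}$ the level set $\{V=c\}$ lies in the neighborhood in requirement 3. A long enough sequence of moves contains a full round, so $c\notin S$.

(ii) Relabel cyclically so that players $2,\dots,N-1$ are tie-free. A long sequence of constant value $c$ contains consecutive moves by $1,\dots,N$. Let $\chi$ be the profile after player 1's move. Players $2,\dots,N-1$ gain nothing, so by uniqueness they do not move. Player $N$ also gains nothing at $\chi$. Thus $\chi$ is an N.E. of value $c$, and $S$ has empty interior.

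(iii) An N.E. in the relative interior of a face of $A$ is a critical point of the restriction of $V$ to that face. The critical values of a real $C^n$ function of at most $n$ variables have measure zero [14]. There are finitely many faces, so (ii) applies. ∎

The gap condition is strictly weaker than Nash separability, even when requirement 1 holds. Take $V=-L(x_2)-(x_1-x_2)^2$ on $[0,1]^2$, where $L$ is smooth and strictly increasing, $L''\ge-1$, and the zeros of $L'$ accumulate at $0$. Each zero gives an N.E. on the diagonal, so requirements 2 and 3 fail. Case (iii) still applies.

The next proposition says that small noise can carry the potential downward only through stall values.

**Proposition 2:** Fix a version of the NBRI. Let $x_l[\cdot]$ be paths with noise bounds $\delta_l\to0$. Suppose that $s_l<t_l$, $V(x_l[s_l])\to a$ and $V(x_l[t_l])\to b<a$. Then $(b,a)\subseteq S$.

*Proof:* Fix $c\in(b,a)$. For large $l$, let $\tau_l$ be the first time after $s_l$ at which $V(x_l[\tau_l])<c$. By uniform continuity, the largest possible loss in one step tends to zero. Hence $\tau_l-s_l\to\infty$ and $V(x_l[\tau_l])\to c$.

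Given $J$, pass to a subsequence along which $\tau_l \bmod N$ is constant and $x_l[\tau_l-J],\dots,x_l[\tau_l]$ converge. Since the graphs are closed, the limits form a noiseless path. Along it $V$ is nondecreasing, is at least $c$, and ends at $c$. So it is constant, and $c\in S$. ∎

In the round version, let $X$ and $Y$ be the sets of limit points of $x[t]$ and $\chi[t]$. In the move version, let $X_i$ and $Y_i$ be the corresponding sets along the times at which player $i$ moves. All these sets are compact and nonempty.

**Proposition 3:** Almost surely the following hold.

(i) In the round version, $\Phi(x)\cap Y\neq\varnothing$ for every $x\in X$, and $B_\delta(\chi)\subseteq X$ for every $\chi\in Y$.

(ii) In the move version, $\Phi_i(x)\cap Y_i\ne\varnothing$ for every $x\in X_i$, and $B_\delta(\chi_i)\times\{\chi_{-i}\}\subseteq X_{i+1}$ for every $\chi\in Y_i$.

*Proof:* The first claim in each part follows from compactness and the closed graphs.

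For the second claim in (i), fix a countable base of $A$. Consider the pairs $(O,U)$ of basic sets for which (2) holds with some $p>0$. Lévy's Borel–Cantelli lemma [15, Theorem 12.15] says that events $E_t\in\mathcal F_{t+1}$ occur infinitely often almost surely on $\{\sum_t\Pr(E_t\mid\mathcal F_t)=\infty\}$. Therefore, almost surely and for all these pairs at once, if $\chi[t]\in O$ infinitely often then the event $\{\chi[t]\in O,\ x[t+1]\in U\}$ occurs infinitely often.

Given $\chi\in Y$ and $z\in B_\delta(\chi)$, there are such pairs with $O\ni\chi$ and $U\ni z$ arbitrarily small. Hence $z\in X$. For (ii), use basic sets $U\subseteq A_i$ and player $i$'s turns, noting that $x_{-i}[t+1]=\chi_{-i}[t]$ at those times. ∎

## 3 CONVERGENCE OF THE NBRI

Noise explores the whole neighborhood of any response that recurs. The best recurring profiles should therefore include a local maximizer. This does not require play to be trapped near it. Trapping is a separate matter, and it is supplied by the gap condition.

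**Theorem 1:** Consider the round version in any game with a continuous potential, or the move version in such a game satisfying the tie condition.

(a) For every $\delta>0$, almost surely $(x[t])$ has a limit point $x^*$ that is a local maximizer of $V$ and satisfies $V(x^*)=\limsup_tV(x[t])$.

(b) Suppose the gap condition holds. For every $\varepsilon>0$ there is $\delta_0>0$, depending only on the game and $\varepsilon$, such that for $0<\delta<\delta_0$,

$$\liminf_{t\to\infty}V(x[t])\ge V(x^*)-\varepsilon\quad\text{almost surely}. \tag{3}$$

If every local maximizer is global, then $V(x^*)=V_{\max}$. By Proposition 1(i), the theorem of [1] is thus a special case.

*Proof:* (a) Work on the event of Proposition 3, and put $v=\limsup_tV(x[t])$. This is the maximum of $V$ over the limit points of $(x[t])$.

In the round version, choose $x\in X$ with $V(x)=v$, and $\chi\in\Phi(x)\cap Y$. Then $V(\chi)\ge v$, while $V\le v$ on $B_\delta(\chi)\subseteq X$. Take $x^*=\chi$.

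In the move version, relabel cyclically so that players $2,\dots,N-1$ are tie-free. Start at a limit point of value $v$ and apply Proposition 3(ii) repeatedly, using $Y_i\subseteq X_{i+1}$. This gives an infinite noiseless path of limit points, all of value $v$. Let $\chi\in Y_1$ be its profile after a move of player 1. The next $N-2$ moves gain nothing, so uniqueness gives

$$b_j(\chi_{-j})=\chi_j,\qquad 2\le j\le N-1.$$

For $z\in A$, write $z^j=(z_1,\dots,z_j,\chi_{j+1},\dots,\chi_N)$. By continuity of the $b_j$, every $z$ close enough to $\chi$ satisfies

$$z_1\in B_\delta(\chi_1),\qquad z_j\in B_\delta\big(b_j(z^{j-1}_{-j})\big)\quad(2\le j\le N-1). \tag{4}$$

Proposition 3(ii) gives $z^1\in X_2$ and then, inductively, $z^j\in X_{j+1}$ for $j\le N-1$. Some best response of player $N$ at $z^{N-1}$ therefore yields a profile in $Y_N\subseteq X_1$. Its value is at least $V(z)$ and at most $v$. Thus $V(z)\le v=V(\chi)$, and we take $x^*=\chi$.

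(b) Suppose not. Then there are $\delta_l\to0$ and paths $x_l$ with

$$v_l:=\limsup_tV(x_l[t])\in M,\qquad \liminf_tV(x_l[t])<v_l-\varepsilon.$$

Choose $s_l<t_l$ with $|V(x_l[s_l])-v_l|<1/l$ and $V(x_l[t_l])<v_l-\varepsilon$. Along a subsequence, $v_l\to v\in M$ and $V(x_l[t_l])$ converges. Proposition 2 gives $(v-\varepsilon,v)\subseteq S$, contradicting the gap condition. ∎

The tie condition cannot be dropped from the move version. A player who is indifferent at an equilibrium may resolve her indifference according to the sign of an earlier player's mistake. The following games use this to turn every mistake away from the improving direction.

**Theorem 2:** Let $I$ be a set of players not contained in any pair $\{j,j+1\}$. There are a Nash separable polynomial potential on a product of intervals or squares, with all players outside $I$ tie-free, and a nonempty open set of initial profiles, with the following property. For every $\delta\in(0,1)$, every choice of best responses, and all noise having conditional densities, the move version started in this set satisfies

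$$V(x[t])\le V_{\max}-1\quad\text{for all }t,\text{ almost surely}.$$

*Proof:* We use variables $s_j,u_j\in[-1,1]$, with $j$ taken modulo $r\in\{2,3\}$. Put $p_j=s_ju_j$ and

$$V=\sum_{j=1}^r(s_j^2-u_j^2)+F(p). \tag{5}$$

If $N=3$, then $I$ contains every player. Take $r=3$, let player $j$ control $(s_j,u_{j+1})$, and set

$$F=p_1p_2+p_2p_3+p_3p_1+p_1p_2p_3.$$

If $N\ge4$, then $I$ contains two players who are not cyclically adjacent. Take $r=2$ and give them $s_1$ and $s_2$. Give $u_1$ and $u_2$ to two other players so that the cyclic order is $u_1,s_1,u_2,s_2$, and set

$$F=2p_1p_2+\tfrac12p_1p_2(p_1+p_2).$$

Each remaining player has an action $w\in[-1,1]$ and adds $-w^2$ to $V$.

In both cases $V$ is strictly convex in each $s_j$ and strictly concave in each other variable. In particular, the players outside $I$ are tie-free. Put $H=F-\sum_jp_j^2$. Then $V\le r+H(p)$, with equality when all $s_j=\pm1$ and all $w=0$. We need three facts.

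*Fact 1: $H(h,\dots,h)=h^3$, and $H(p)\le0$ if some $p_j\le0$.* For $r=3$ and $r=2$ respectively,

$$H=-\tfrac12\sum_{i<j}(p_i-p_j)^2+p_1p_2p_3,\qquad H=-(p_1-p_2)^2+\tfrac12p_1p_2(p_1+p_2).$$

Suppose some coordinate is nonpositive and the cubic term is positive. Then two coordinates $p_i,p_j$ have opposite signs. The cubic term is at most $|p_ip_j|$, while $(p_i-p_j)^2\ge4|p_ip_j|$. So $H\le0$.

*Fact 2: if $p\in[-1,1]^r$ maximizes $H$ in each coordinate separately, then $p=0$ or $p=(1,\dots,1)$.* For $r=3$, put $q_j=1+p_j\ge0$. The conditions are $q_1=\min\{2,(1+q_2q_3)/2\}$ and its permutations. If $q_1>q_2$, then $q_2q_3\le q_1q_3$, which forces $q_1\le q_2$. So the $q_j$ are equal, and their common value is $1$ or $2$.

For $r=2$, the conditions are $p_1=\min\{1,\ p_2+3p_2^2/(4-2p_2)\}$ and its transpose. They give $p_1\ge p_2\ge p_1$, with common value $0$ or $1$.

*Fact 3: if $p_{j-1}u_j\ne0$, the owner of $s_j$ has a unique best response. It has $s_j=\pm1$ and gives $p_j$ the sign of $p_{j-1}$.* Strict convexity gives $s_j=\pm1$, so $p_j=\pm|u_j|$. For $r=2$, the part of $V$ that is odd in $s_j$ is $p_jp_{j-1}(2+p_{j-1}/2)$, which proves the claim. For $r=3$, the player maximizes

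$$p_{j-1}p_j+\Big[-u_{j+1}^2+s_{j+1}u_{j+1}\big(p_{j-1}+(1+p_{j-1})p_j\big)\Big].$$

The bracket has a unique maximizer $u_{j+1}$, and its maximum is nondecreasing in $|p_{j-1}+(1+p_{j-1})p_j|$. Matching the signs is therefore weakly better for the bracket and strictly better for the first term.

We now check Nash separability. At any N.E. or local maximizer, convexity and concavity force $s_j=\pm1$, $w=0$, and the hypothesis of Fact 2. The value there is $r$ or $r+1=V_{\max}$. Those of value $r$ are not local maximizers, by Fact 1. This gives requirements 1 and 2. On $\{V>r\}$ all $p_j$ are positive, so all best responses are unique. A round that starts there and gains nothing must start at an N.E., and hence at a global maximizer. This gives requirement 3.

Finally, start with all $p_j<0$. Almost surely no $u_j$ ever equals zero. If $p_{j-1}<0$ when $s_j$ is updated, then Fact 3 makes $p_j<0$, because noise of size $\delta<1$ cannot change the sign of $s_j=\pm1$. In both games $p_j$ then stays fixed until after $s_{j+1}$ has been updated. Before the first update of a sign variable, say $s_j$, the product $p_{j-1}$ still has its initial value. By induction, some $p_j$ is negative at every time. Fact 1 gives $V(x[t])\le r$. ∎

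## 4 ACCURACY OF THE NBRI

In this section $A_i=[0,1]^{n_i}$ with $n_i\ge1$ and the Euclidean metric. Let $i^*$ be a player of largest dimension. For an integer $k\ge2$, put

$$m=\sum_{i\ne i^*}n_i,\qquad \theta=\frac{k-m}{k-1}. \tag{6}$$

Let $\mathcal V^k$ be the class of potentials that are $C^k$ near $A$ and satisfy $D^2_{x_ix_i}V\preceq-2\mu I$ on $A$ for all $i$ and some $\mu>0$. Joint concavity is not assumed. Below, $c$ and $C$ denote positive constants that may change from line to line and do not depend on $\delta$ or on the path.

For $V\in\mathcal V^k$ all players are tie-free, and

$$V(b_i(x_{-i}),x_{-i})-V(x)\ge\mu|b_i(x_{-i})-x_i|^2. \tag{7}$$

If $b$ and $b'$ are the best responses to $y$ and $y'$, adding two instances of (7) gives $2\mu|b-b'|^2\le C|b-b'||y-y'|$. So each $b_i$ is Lipschitz, and so is $\Phi$.

Play can drift downward only near almost critical points. These lie close to the graph of $b_{i^*}$, which has dimension $m$. This is why $m$, rather than the total dimension, governs the loss.

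**Theorem 3:** Let $V\in\mathcal V^k$ with $k\ge m$. There is a function $\varepsilon(\delta)$ on $(0,1]$ such that every path of either version satisfies

$$V(x[t])\ge V(x[s])-\varepsilon(\delta)\quad\text{for all }s\le t. \tag{8}$$

If $k>m$, then $\varepsilon(\delta)\le C\delta^\theta$. If $k=m$, then $\varepsilon(\delta)\to0$ as $\delta\to0$. In particular, (3) holds with $\varepsilon=\varepsilon(\delta)$.

We use the following result of Yomdin [5]; see also [16, Chapter 1]. If $P$ is a polynomial of degree at most $k$ on $\mathbb R^j$, $B$ is a ball of radius $r$, and $\gamma>0$, then $P(\{x\in B:|\nabla P(x)|\le\gamma\})$ is covered by $C(j,k)$ intervals of length $\gamma r$.

*Proof:* Let $z^l$ be the profile at the start of round $l$, and put $y^l=\Phi(z^l)$. In both versions $|z^{l+1}-y^l|\le C\delta$, since the $b_i$ are Lipschitz. Each step of the NBRI loses at most $C\delta$. So if time $s$ lies in round $j$ and time $t$ lies in round $l+1$, then

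$$V(x[s])\le V(y^j)+C\delta,\qquad V(x[t])\ge V(y^l)-C\delta.$$

The loss within one round is also at most $C\delta$. It therefore suffices to bound $V(y^j)-V(y^l)$ for $j<l$.

Consider one step, and write

$$y=y^l,\quad z=z^{l+1},\quad y'=\Phi(z),\quad y''=\Phi(y),\quad e=|y''-y|.$$

Then $|y'-y''|\le C\delta$ and $|y'-z|\le e+C\delta$. By (7), $V(y'')\ge V(y)+\mu e^2$. Define $\xi$ by

$$\xi_i=\nabla_{x_i}V(y'_1,\dots,y'_i,z_{i+1},\dots,z_N).$$

Optimality of each $y_i'$ gives $\langle\xi,w-y'\rangle\le0$ for all $w\in A$. Also $|\xi-\nabla V(y')|\le C(e+\delta)$. Taking $w=y''$ and expanding $V$ at $y'$, we get $V(y'')-V(y')\le C\delta(e+\delta)$. Hence

$$V(y')-V(y)\ge\mu e^2-C\delta(e+\delta). \tag{9}$$

Suppose $V(y')<V(y)$. Then (9) gives $e\le C\delta$, and the loss is at most $C\delta^2$. The vector $\xi$ is orthogonal to the face of $A$ that contains $y'$ in its relative interior. So $y'$ belongs to the set $E$ of points that

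- lie within $C\delta$ of the graph of $b_{i^*}$, and
- have gradient of norm at most $C\delta$ along their own face.

Every value between $V(y^j)$ and a smaller $V(y^l)$, $l>j$, is crossed in a decreasing step. It therefore lies in $V(E)+[0,C\delta^2]$. We now cover this set by intervals.

Let $\delta\le r\le1$, and let $\omega$ be a modulus of continuity of $D^kV$ on $A$. The graph of $b_{i^*}$ is a Lipschitz image of $[0,1]^m$. So the part of $E$ in the relative interior of any face is covered by $Cr^{-m}$ balls of radius $r$ centered in that face.

In one such ball, let $P$ be the degree $k$ Taylor polynomial, at the center, of the restriction of $V$ to the face. On the face, the errors in value and in gradient are at most $Cr^k\omega(r)$ and $Cr^{k-1}\omega(r)$. Apply Yomdin's result with $\gamma=C(\delta+r^{k-1}\omega(r))$; a vertex needs only one interval. Since $\delta^2\le\delta r$, the contribution of this ball to $V(E)+[0,C\delta^2]$ has total length at most $C\gamma r$. Summing over balls and faces proves (8) with

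$$\varepsilon(\delta)=C\big(\delta r^{1-m}+r^{k-m}\omega(r)\big). \tag{10}$$

Take $r=\delta^{1/(k-1)}$ if $k>m$, and $r=\delta^{1/m}$ if $k=m$. The last assertion follows from (8) and Theorem 1(a). ∎

To match this bound, we need a curve that leaves the maximizer and loses much potential while the gradient stays small. There must also be no other local maximizer. The next proposition provides both properties.

**Proposition 4:** Let $m\ge1$ and $k\ge2$. If $k\ge m$, fix also $\theta'>\theta$. There is a $C^k$ function $L$ near $[0,1]^m$, strictly increasing in each coordinate on the cube, with $L(0)=0$ and the following property.

(i) If $k<m$, some connected subset of the cube contains $0$ and a point where $L=1$, and $\nabla L=0$ on it.

(ii) If $k\ge m$, then for every small $\gamma>0$ some connected subset of the cube contains $0$ and a point where $L\ge\gamma^{\theta'}$, and $|\nabla L|\le\gamma$ on it.

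*Proof:* If $m=1$, then $\theta=1$. Take $L(w)=w^J$ for an integer $J\ge2$ with $J/(J-1)<\theta'$, and the interval $[0,(\gamma/J)^{1/(J-1)}]$.

Now let $m\ge2$. Fix $\sigma\in(1,m)$, to be chosen in Step 5, and put $\lambda=2^{-m/\sigma}<1/2$.

*Step 1: a curve.* The cube is the box of generation $0$. A box $Q$ of generation $l$ is cut in coordinate $1+(l\bmod m)$. Its children $Q^-$ and $Q^+$ keep, respectively, the lowest and the highest fraction $\lambda$ of that side. All sides of $Q$ are comparable to $2^{-l/\sigma}$. The *bridge* of $Q$ is the segment from the top corner of $Q^-$ (all coordinates largest) to the bottom corner of $Q^+$.

An infinite nested sequence of boxes determines a point and a binary address, with $0$ for a lower child and $1$ for an upper child. Let $\varphi$ at that point be the number in $[0,1]$ with this binary expansion. The two ends of a bridge receive the same value, and we give that value to the whole bridge.

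Let $\Gamma$ consist of these points and all the bridges. It is a continuous image of $[0,1]$: map the middle-thirds Cantor set by addresses, and map its gaps affinely onto the bridges. In the same way, the part $\Gamma_Q$ generated by $Q$ and its descendants is a curve in $Q$ joining the bottom and top corners. On $\Gamma_Q$ the function $\varphi$ varies by $2^{-l}$, and it takes its minimum and maximum only at these two corners.

*Step 2: an order property.* We claim that if $p,q\in\Gamma$ and $\varphi(p)\ge\varphi(q)$, then $D=\max_j(p_j-q_j)$ satisfies

$$|p-q|\le CD,\qquad \varphi(p)-\varphi(q)\le CD^\sigma. \tag{11}$$

Assume $p\ne q$, and let $Q$ be the last box with $p,q\in\Gamma_Q$. Let $i$ be its cut coordinate and $[u,v]$ its bridge, with $u\in Q^-$. Coordinate $i$ of $v-u$ is positive and the others are negative. All are comparable in size to $\operatorname{diam}Q$. There are four cases.

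- Both points lie on the bridge. Then $\varphi(p)=\varphi(q)$, and the signs just described give $|p-q|\le CD$, since $m\ge2$.
- $q\in\Gamma_{Q^-}$ and $p\in\Gamma_{Q^+}$. Then $D\ge p_i-q_i\ge c\operatorname{diam}Q$, which gives (11).
- $q\in\Gamma_{Q^-}$ and $p$ lies on the bridge. Then $D\ge p_i-u_i\ge c|p-u|$, and $0\le u_j-q_j\le D+|p-u|$ for all $j$. So $|p-u|+|u-q|\le CD$. If $q=u$ we are done. Otherwise let $Q'$ be the last box with $u,q\in\Gamma_{Q'}$. Its top corner is $u$, and $q$ lies in its lower child or on its bridge. Hence $|u-q|\ge c\operatorname{diam}Q'$, and $\varphi(p)-\varphi(q)=\varphi(u)-\varphi(q)\le C|u-q|^\sigma$.
- $q$ lies on the bridge and $p\in\Gamma_{Q^+}$. This follows from the previous case by the reflection $w\mapsto(1,\dots,1)-w$, which preserves $\Gamma$ and replaces $\varphi$ by $1-\varphi$.

This proves (11), and also that $\varphi$ is continuous. Define the subadditive function $\Lambda(v)=\max_jv_j+\kappa\sum_jv_j$. For a small fixed $\kappa>0$, (11) gives $\Lambda(p-q)\ge D/2$. So for $p,q\in\Gamma$,

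$$\varphi(p)\ge\varphi(q)\ \Longrightarrow\ \Lambda(p-q)\ge0\ \text{ and }\ \varphi(p)-\varphi(q)\le C_0\Lambda(p-q)^\sigma. \tag{12}$$

*Step 3: a monotone extension.* For $s>0$, put

$$\nu(s)=\min\Big\{s^\sigma,\ \inf\{\varphi(q)-\varphi(p):p,q\in\Gamma,\ \Lambda(p-q)\le-s/2\}\Big\},$$

where $\inf\varnothing=\infty$. This function is nondecreasing, and it is positive by (12) and compactness. For $s\ge0$ define

$$\Theta(s)=C_0(2s)^\sigma,\qquad \Theta(-s)=-\int_0^s\nu(\tau)e^{-\tau}\,d\tau.$$

Then $\Theta$ is continuous and strictly increasing on $\mathbb R$, and $|\Theta(s)|\le C|s|^\sigma$. By (12) and the bound $\Theta(-s)\ge-\nu(s)$, for every real $s$ and all $p,q\in\Gamma$,

$$\Lambda(p-q)\le s+|s|/2\ \Longrightarrow\ \varphi(p)-\varphi(q)\le\Theta(s). \tag{13}$$

Define the continuous function

$$g(w)=\max_{p\in\Gamma}\big[\varphi(p)-\Theta(\Lambda(p-w))\big],\qquad w\in\mathbb R^m.$$

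We claim that

$$|g(w)-\varphi(q)|\le C|w-q|^\sigma\qquad(q\in\Gamma,\ w\in\mathbb R^m). \tag{14}$$

Taking $p=q$ gives the lower bound on $g(w)$. For the upper bound, fix $p$ and put $s=\Lambda(p-w)$, so that $\Lambda(p-q)\le s+\Lambda(w-q)$. If $\Lambda(w-q)\le|s|/2$, then (13) gives $\varphi(p)-\Theta(s)\le\varphi(q)$. Otherwise both $|s|$ and $\Lambda(p-q)$ are at most $C|w-q|$. Then $-\Theta(s)$ and, by (12), $\varphi(p)-\varphi(q)$ are at most $C|w-q|^\sigma$. This proves (14).

If $\Lambda(-v)<0$, then $\Lambda(p-w-v)<\Lambda(p-w)$ for every $p$, so $g(w+v)>g(w)$. Each coordinate vector $e_i$ has $\Lambda(-e_i)=-\kappa$. Hence there is $\kappa'>0$ such that $g$ strictly increases in every direction $v$ with $|v-e_i|\le\kappa'$ for some $i$.

*Step 4: smoothing.* Let $J$ be an odd positive integer, and put $G=g^J$ and $\beta=\sigma(J-1)$. Let $h$ be either the zero function or $h(w)=|w|^a$ with $a>1$. We work on $W=(-1,2)^m$.

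Every nonempty closed set in Euclidean space has a *regularized distance* $\Delta$. This function is comparable to the distance to the set, is smooth off the set, and satisfies $|D^j\Delta|\le C_j\Delta^{1-j}$ there [17, Chapter VI, Theorem 2]. Take $\Delta$ for the set $\{(q,h(q)):q\in\Gamma\}\subset\mathbb R^{m+1}$. Let $R(w)$ be a positive multiple of $\Delta(w,0)$ with Lipschitz constant at most $\kappa'$. Since $h$ is Lipschitz on $W$ and $0\in\Gamma$,

$$R(w)\asymp\operatorname{dist}(w,\Gamma)+h(w),\qquad R(w)\le C|w|.$$

Fix a smooth probability density $\psi$ supported in the unit ball, and put

$$L(w)=\int G\big(w+R(w)y\big)\psi(y)\,dy. \tag{15}$$

Replacing $w$ by $w+\tau e_i$, $\tau>0$, moves each argument of $G$ by $\tau v$ with $|v-e_i|\le\kappa'$. So $L$ is strictly increasing in each coordinate. Also $L(0)=0$.

Suppose $R=R(w)>0$, and let $q\in\Gamma$ be nearest to $w$. If $|u-w|\le R$, then $|u-q|\le CR$ and $|u|,|q|\le C|w|$. Applying (14) at $q$ and at $0$ gives $|G(u)-G(q)|\le C|w|^\beta R^\sigma$.

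Now $L(w)$ is the integral of $G(u)$ against the kernel $R(w)^{-m}\psi((u-w)/R(w))$. This kernel has integral one, and its derivatives of order $j$ in $w$ are $O(R^{-m-j})$. Subtract the constant $G(q)$ before differentiating. It follows that $L$ is smooth where $R>0$, with

$$|L(w)-G(q)|\le C|w|^\beta R^\sigma,\qquad |D^jL(w)|\le C|w|^\beta R^{\sigma-j}\quad(1\le j\le k). \tag{16}$$

*Step 5: the parameters.* If $k<m$, take $k<\sigma<m$, $J=1$ and $h=0$. Then $R$ vanishes exactly on $\Gamma$. By (14) and (15), $|L(w)-\varphi(q)|\le C|w-q|^\sigma$ for every $q\in\Gamma$. By (16), $D^jL=O(\operatorname{dist}(\cdot,\Gamma)^{\sigma-j})$ off $\Gamma$. Since $\sigma>k$, induction on $j$ shows that $L$ is $C^k$ and that its derivatives of orders $1,\dots,k$ vanish on $\Gamma$. As $L=\varphi$ on $\Gamma$, this proves (i).

If $k\ge m$, take $h(w)=|w|^a$ with $a=(\beta-1)/(k-\sigma)$, where $J$ is large enough that $a>1$. Now $R$ vanishes only at $0$, and $c|w|^a\le R\le C|w|$. Thus (16) gives

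$$|D^jL(w)|\le C|w|^{\beta-a(k-\sigma)}R^{k-j}\le C|w|^{k+1-j}\qquad(1\le j\le k).$$

Also $|L(w)|\le C|w|^{\beta+\sigma}\le C|w|^{k+1}$. Hence $L$ is $C^k$.

The cube $Q_l=[0,\lambda^l]^m$ is a box of generation $ml$. On the connected set $\Gamma_{Q_l}$ we have $R(w)\asymp|w|^a$, so (16) gives

$$|\nabla L|\le C\lambda^{l(\beta+a(\sigma-1))}=C\lambda^{l(1+a(k-1))}.$$

At the top corner of $Q_l$ we have $\varphi=2^{-ml}=\lambda^{\sigma l}$. So for large $l$ the value of $L$ there is at least

$$\lambda^{l(\beta+\sigma)}-C\lambda^{l(\beta+a\sigma)}\ge\tfrac12\lambda^{l(\beta+\sigma)}.$$

Choose the least $l$ for which the gradient bound is at most $\gamma$. Then this value is at least $c\gamma^\rho$, where

$$\rho=\frac{1+\sigma+a(k-\sigma)}{1+a(k-1)}.$$

As $J\to\infty$, we have $\rho\to(k-\sigma)/(k-1)$. Choosing $\sigma$ close to $m$ and then $J$ large gives $\rho<\theta'$. This proves (ii). ∎

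**Theorem 4:** Fix any $N\ge2$, any dimensions $n_i\ge1$, and any integer $k\ge2$. If $k\ge m$, fix also $\theta'>\theta$. There is $V\in\mathcal V^k$ with exactly one local maximizer such that both versions of the NBRI, from every initial profile and for all noise satisfying the noise assumption, almost surely obey

$$\liminf_{t\to\infty}V(x[t])\le
\begin{cases}
V_{\max}-1 & \text{for every }\delta>0,\text{ if }k<m,\\
V_{\max}-\delta^{\theta'} & \text{for every small }\delta>0,\text{ if }k\ge m.
\end{cases} \tag{17}$$

*Proof:* Take $L$ from Proposition 4, using an exponent strictly between $\theta$ and $\theta'$ if $k\ge m$. Write $y=x_{-i^*}\in[0,1]^m$. Pad each $x_i$, $i\ne i^*$, with zeros to length $n_{i^*}$, and put $Py=\frac1N\sum_{i\ne i^*}x_i\in A_{i^*}$. Define

$$V(x)=-L(y)-K|x_{i^*}-Py|^2. \tag{18}$$

For large $K$ this belongs to $\mathcal V^k$. At a local maximizer, $x_{i^*}=Py$, and $y$ is a local minimizer of $L$ on the cube. Strict monotonicity forces $y=0$. So the origin is the only local maximizer, and $V_{\max}=0$.

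Work on the event of Proposition 3. Let $Z=X$ in the round version and $Z=X_1$ in the move version. By Theorem 1(a), the origin is a limit point of play. Every $\Phi_i$ fixes it, so Proposition 3 gives $0\in Z$.

Concavity and (7) give $|b_i(x_{-i})-x_i|\le|\nabla V(x)|/\mu$. Since the $b_i$ are Lipschitz, there is $c>0$ such that

$$x\in Z,\quad|\nabla V(x)|\le c\delta,\quad z\in A,\quad|z-x|\le c\delta\quad\Longrightarrow\quad z\in Z. \tag{19}$$

Indeed, in the round version $d(z,\Phi(x))<\delta$, and Proposition 3(i) applies. In the move version, each $z_j$ is at distance less than $\delta$ from player $j$'s best response at $(z_1,\dots,z_{j-1},x_j,\dots,x_N)$. Apply Proposition 3(ii) for $j=1,\dots,N$ in turn.

Take the connected set of Proposition 4, with $\gamma=c\delta$ in case (ii), and lift it to $A$ by setting $x_{i^*}=Py$. On the lifted set, $V=-L$ and $|\nabla V|=|\nabla L|\le c\delta$. Its intersection with $Z$ is closed and contains $0$, and by (19) it is relatively open. Hence the whole lifted set consists of limit points of play, which gives (17). ∎

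## 5 CONCLUSIONS

The convergence theorem of [1] extends from Nash separable potentials to all continuous potentials satisfying the gap condition, with a local maximum in place of the global one when the two can differ. With noise after each move, it holds when ties are confined to two consecutive players, and it can fail for every other placement of ties. For $C^k$ potentials on cubes that are strongly concave in each player's action, $k\ge2$, the loss is guaranteed to vanish with the noise exactly when $k\ge m$, and the optimal exponent is $(k-m)/(k-1)$.

Three questions remain. The gap condition is sufficient, but we do not claim that it is necessary for an individual game. The lower bound matches the exponent, but does not determine factors smaller than every power of $\delta$. Finally, we have no rate for games that lack strong concavity in each player's action.

## REFERENCES

[1] J. Hicks, A. B. MacKenzie, "A Convergence Result for Potential Games."

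[2] P. Anigstein, V. Anantharam, "Ensuring Convergence of the MMSE Iteration for Interference Avoidance to the Global Optimum," *IEEE Trans. Information Theory*, vol. 49, pp. 873–885, 2003.

[3] D. Monderer, L. Shapley, "Potential Games," *Games and Economic Behavior*, vol. 14, pp. 124–143, 1996.

[4] V. B. Tadić, A. Doucet, "Asymptotic Bias of Stochastic Gradient Search," arXiv:1709.00291, 2017.

[5] Y. Yomdin, "The Geometry of Critical and Near-Critical Values of Differentiable Mappings," *Math. Annalen*, vol. 264, pp. 495–515, 1983.

[6] J. Bolte, T. Le, E. Moulines, E. Pauwels, "Inexact Subgradient Methods for Semialgebraic Functions," arXiv:2404.19517, 2024.

[7] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, B. Recht, "First-Order Methods Almost Always Avoid Strict Saddle Points," *Math. Programming*, vol. 176, 2019.

[8] J.-G. Attali, "Asymptotic Stability and Equilibrium Selection in Quasi-Feller Systems with Minimal Moment Conditions," arXiv:2601.09880, 2026.

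[9] D. Ruelle, "Small Random Perturbations of Dynamical Systems and the Definition of Attractors," *Comm. Math. Physics*, vol. 82, pp. 137–151, 1981.

[10] M. Benaïm, J. Hofbauer, S. Sorin, "Stochastic Approximations and Differential Inclusions," *SIAM J. Control and Optimization*, vol. 44, pp. 328–348, 2005.

[11] P. Tseng, "Convergence of a Block Coordinate Descent Method for Nondifferentiable Minimization," *J. Optimization Theory and Applications*, vol. 109, pp. 475–494, 2001.

[12] H. Whitney, "A Function Not Constant on a Connected Set of Critical Points," *Duke Math. J.*, vol. 1, pp. 514–517, 1935.

[13] M. Hurley, "Chain Recurrence, Semiflows, and Gradients," *J. Dynamics and Differential Equations*, vol. 7, pp. 437–456, 1995.

[14] A. P. Morse, "The Behavior of a Function on Its Critical Set," *Annals of Math.*, vol. 40, pp. 62–70, 1939.

[15] D. Williams, *Probability with Martingales*, Cambridge University Press, 1991.

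[16] Y. Yomdin, G. Comte, *Tame Geometry with Application in Smooth Analysis*, Lecture Notes in Mathematics 1834, Springer, 2004.

[17] E. M. Stein, *Singular Integrals and Differentiability Properties of Functions*, Princeton University Press, 1970.
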